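# The Price of Scale Invariance: Optimal Local Convergence Order of Damped Primal-Dual Steps in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate, strictly complementary solution of a semidefinite optimization problem, the Gauss–Newton direction of Kruk et al. can square the duality gap in every iteration. We determine how much of this speed is compatible with scale invariance. We consider the analytic, scale-invariant Newton-type directions that respect direct sums and extend the direction of linear optimization, together with their primal-dual mixtures. This class contains the Nesterov–Todd direction, both H..K..M directions, and the scaled Gauss–Newton direction of de Klerk, Peng, Roos, and Terlaky. We start on the central path, allow arbitrary centering parameters and common primal-dual step lengths in $[0,1]$, and ask for estimates that are locally uniform in the problem data. For mixtures we also require the gap to remain bounded by a multiple of the barrier parameter. We prove that the worst-case order of $K$ steps is at most $\frac83\,2^{K/3}$, and that every direction in the class attains this value when $K$ is a multiple of 3. The best order per iteration is therefore exactly $2^{1/3}$.

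**Key words.** semidefinite optimization, primal-dual search directions, scale invariance, order of convergence

**AMS subject classifications.** 90C22, 90C51, 65K05

## 1. Introduction

Two properties have guided the design of search directions for semidefinite optimization (SDO). The first is scale invariance [18], which the Nesterov–Todd (NT) direction [15] and the H..K..M directions [4, 9, 14] possess. The second is fast final convergence, which is offered by the AHO direction [1, 8] and by the Gauss–Newton (GN) direction of Kruk et al. [10]. In linear optimization one direction has both properties.

De Klerk, Peng, Roos, and Terlaky [3] measured the Gauss–Newton residual in a local norm. The resulting scaled Gauss–Newton (SGN) direction is scale invariant and has a polynomial iteration bound. In their experiments, however, it behaved like the H..K..M directions and not like AHO. One may ask whether a better norm, or better parameters, would combine the two properties.

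The known local results give sufficient conditions for fast convergence. Kojima, Shida, and Shindoh [7] and Potra and Sheng [16] obtained superlinear convergence when the iterates approach the central path tangentially. An example in [7] and the study of off-central paths by Sim and Zhao [17] indicate why such a condition appears. Luo, Sturm, and Zhang [12], who do not assume nondegeneracy, showed that an NT predictor followed by $r$ correctors has an order that tends to 2 as $r\to\infty$. The quadratic rate of Ji, Potra, and Sheng [6] requires scalings of bounded condition number, and the recent superlinear methods of [13] work with the AHO equations. We know of no earlier upper bound on the order that holds for all parameter choices.

In this paper we find the exact order when centering parameters and step lengths lie in $[0,1]$. It is $2^{1/3}$ per iteration for SGN, NT, H..K..M, and every other direction in the class of section 2. Thus three scale-invariant steps are needed, and suffice, to match one quadratically convergent GN step. Section 3 constructs optimal steps, and sections 4 and 5 prove that they cannot be improved.

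The question is modeled on the optimal-order problem of Kung and Traub [11]. The idea of isolating one term of an expansion by a tree-shaped test system comes from Runge–Kutta theory [2].

**Preliminaries.** The problem pair is

$$\inf\{\operatorname{Tr}CX:\operatorname{Tr}A_iX=b_i,\ X\succeq0\},\qquad \sup\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

with linearly independent symmetric $n\times n$ matrices $A_i$. Let $\mathcal L^\perp$ be their span and $\mathcal L$ its orthogonal complement. Feasible directions $\Delta=(\Delta X,\Delta S)$ lie in $\mathcal L\times\mathcal L^\perp$. Matrix norms are Frobenius norms. The *$\mu$-center* is the strictly feasible pair with $XS=\mu I$.

We call the problem *regular* if it has an optimal pair with $X^*S^*=0$ and $X^*+S^*\succ0$, such that the symmetric part of $\Delta XS^*+X^*\Delta S$ is nonzero for every nonzero feasible direction. This holds under strict complementarity and primal and dual nondegeneracy [1].

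For a target $\nu\ge0$, the *residual* of a direction is

$$E:=XS+\Delta XS+X\Delta S-\nu I. \tag{1}$$

The GN direction minimizes $\|E\|$. We study the following scheme, in which $\mathcal D$ is a fixed finite set of direction rules.

> GENERIC PATH FOLLOWING SCHEME.
>
> Start at the $\mu_0$-center $(X_0,S_0)$. For $k=0,\dots,K-1$:
>
> 1. Choose a rule in $\mathcal D$, $\sigma_k\in[0,1]$, and $\alpha_k\in(0,1]$.
> 2. Compute the direction $\Delta_k$ for the target $\nu_k=\sigma_k\mu_k$.
> 3. Set $(X_{k+1},S_{k+1})=(X_k,S_k)+\alpha_k\Delta_k$ and $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\nu_k$.

The outcome is a *run* if all iterates are strictly feasible. The choices may use complete knowledge of the problem and its solution. We often drop the index $k$ and mark the next iterate by a superscript $+$. With $R:=XS-\mu I$ and $u:=\alpha(1-\sigma)$, one has

$$\mu^+=(1-u)\mu,\qquad R^+=(1-\alpha)R+\alpha E+\alpha^2\Delta X\Delta S. \tag{2}$$

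DEFINITION 1.1. *The order $p$ is attainable in $K$ steps if, for every regular problem, there are a neighborhood of its data and constants $c,\bar\mu>0$ with the following property. For each problem in the neighborhood and each $\mu_0<\bar\mu$, some run of at most $K$ steps satisfies $\operatorname{Tr}X_kS_k\le c\mu_k$ throughout and ends with $\mu\le c\mu_0^p$. The supremum of the attainable orders is denoted by $p_K(\mathcal D)$.*

## 2. Scale-invariant directions

Consider directions defined by

$$\Delta X+\mathcal H_{X,S}(\Delta S)=\nu S^{-1}-X, \tag{3}$$

where $\mathcal H_{X,S}$ is a linear operator on symmetric matrices. The rule is *scale invariant* if (3) is preserved by the substitutions $X\mapsto tPXP^T$, $S\mapsto P^{-T}SP^{-1}$, $\nu\mapsto t\nu$, with $P$ invertible and $t>0$. It is then determined by its form at $S=I$, $X=\operatorname{diag}(\lambda_i)$.

LEMMA 2.1. *Suppose that a scale-invariant rule is defined for all $n$, acts blockwise on direct sums, and has $\mathcal H_{x,s}=x/s$ for $n=1$. Then, at $S=I$ and $X=\operatorname{diag}(\lambda_i)$,*

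$$\mathcal H(Z)_{ij}=f(\lambda_i,\lambda_j)Z_{ij},$$

*where $f$ is symmetric, homogeneous of degree one, and $f(a,a)=a$.*

*Proof.* The blockwise property settles diagonal $Z$. Together with permutation invariance, it reduces the position $(i,j)$ to the case $n=2$. There, invariance under $P=\operatorname{diag}(1,-1)$ forces an off-diagonal matrix to be mapped to a multiple of itself. The properties of $f$ follow from invariance under permutations, scalars, and, when $\lambda_1=\lambda_2$, rotations. □

We call $f$ a *mean* if it is also positive and real analytic. Then $\mathcal H$ is positive definite, so (3) has a unique feasible solution. Operators built from scalar means in this way are standard in matrix analysis [5].

A rule is *admissible* if it takes $\Delta X$ from the direction of one mean and $\Delta S$ from the direction of a second, possibly the same. If the means differ, we speak of a *mixture*. The last line of Table 1 is [3, Propositions 5.1 and 5.2].

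TABLE 1. *Some admissible directions.*

| Direction | Mean for $\Delta X$ | Mean for $\Delta S$ |
|---|---|---|
| NT | $\sqrt{ab}$ | $\sqrt{ab}$ |
| Primal H..K..M | $(a+b)/2$ | $(a+b)/2$ |
| Dual H..K..M | $2ab/(a+b)$ | $2ab/(a+b)$ |
| SGN | $2ab/(a+b)$ | $(a+b)/2$ |

**The residual of a mean.** Put $\varphi(a,b)=(a-f(a,b))/(a(a-b))$. This function is analytic and homogeneous of degree $-1$, and $\varphi(a,a)=1/(2a)$. In the frame of Lemma 2.1, equations (1) and (3) give $E_{ij}=(\lambda_i-f(\lambda_i,\lambda_j))\Delta S_{ij}$. Congruences act on $XS$, $X\Delta S$, and $E$ by similarity. Hence, in every frame,

$$E=\varphi(\mathsf L,\mathsf R)\,[XS,\ X\Delta S]. \tag{4}$$

Here $[\cdot,\cdot]$ is the commutator, and $\mathsf L,\mathsf R$ denote left and right multiplication by $XS$. When $\|R\|/\mu$ is small, $\varphi(\mathsf L,\mathsf R)$ is a convergent power series of norm $O(1/\mu)$. This also extends (3) holomorphically to nearby complex matrices.

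For a single mean we have $\operatorname{Tr}E=0$, so that $\operatorname{Tr}X_kS_k=n\mu_k$. The gap condition in Definition 1.1 therefore matters only for mixtures.

THEOREM 2.2. *Let $\mathcal D$ be a nonempty finite set of admissible directions. Then*

$$p_K(\mathcal D)\le\tfrac83\,2^{K/3}\qquad(K\ge1),$$

*with equality when $K$ is a multiple of 3. In particular, $p_K(\mathcal D)^{1/K}\to2^{1/3}$. For the GN direction, $p_K\ge2^K$.*

REMARK 2.1. The upper bound is a worst-case statement. The size of the bad problem may depend on $K$ and on the order to be excluded. The theorem excludes estimates that are locally uniform in the data, but not fast individual sequences on a fixed problem.

## 3. Steps that attain the order

Fix a regular problem. In this section $\mu$ is small, and all constants are uniform on a small neighborhood of the data.

LEMMA 3.1. *Nearby problems are regular and have $\mu$-centers for small $\mu$. At feasible pairs with small gap, and for all feasible directions,*

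$$\|X-X^*\|+\|S-S^*\|=O(\|XS\|),\qquad \|\Delta\|=O(\|\Delta XS+X\Delta S\|). \tag{5}$$

*Proof.* Apply the implicit function theorem to the feasibility equations and $XS+SX=2\nu I$, for small $\nu\ge0$. The solution satisfies $X+S\succ0$ and $(X+S)^2=(X-S)^2+4\nu I$. Hence $X,S\succeq0$ and $XS=\nu I$, which proves the first assertion.

Feasible pairs with small gap are uniformly close to the optimal pair. Otherwise, convexity would give pairs at a fixed small distance from it with gaps tending to zero, and their limit would contradict local uniqueness for the reference problem. The second estimate in (5) now follows by continuity. The first follows from

$$XS=(X-X^*)S^*+X^*(S-S^*)+(X-X^*)(S-S^*).\qquad\square$$

Partition matrices according to the ranges $B$ of $X^*$ and $N$ of $S^*$. Let $\mathcal J_1$ consist of the matrices with zero $N$-rows, and $\mathcal J_2$ of those with zero $B$-columns. The matrices in $\mathcal C:=\mathcal J_1\cap\mathcal J_2$ have only a $BN$ block, so the product of any two of them vanishes. We call a strictly feasible iterate *centered* if $\|R\|\le\delta\mu$, for a sufficiently small constant $\delta\le1/4$.

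LEMMA 3.2. *At a centered iterate, every admissible direction satisfies:*

(a) $\Delta=O(\mu)$ *and* $E=O\big(\|R\|(\|R\|/\mu+1-\sigma)\big)$;

(b) $E\in\mathcal C+O(\mu^2)$;

(c) *if $\sigma=1$ and $R\in\mathcal C+O(\mu^2)$, then $E=O(\mu^2)$.*

*Proof.* First take a single mean. Write (4) as $E=\mathcal G(X\Delta S)$, where $\mathcal G=\varphi(\mathsf L,\mathsf R)[R,\cdot]$ has norm $O(\|R\|/\mu)$. By (1),

$$\Delta XS+X\Delta S=E-R-(1-\sigma)\mu I. \tag{6}$$

For small $\delta$, (5) gives $\Delta=O(\|R\|+(1-\sigma)\mu)$, and (a) follows.

By (5), $X=X^*+O(\mu)$ and $S=S^*+O(\mu)$. Hence $R_{NB}=O(\mu^2)$ and

$$X\Delta S\in\mathcal J_1+O(\mu^2),\qquad \Delta XS\in\mathcal J_2+O(\mu^2). \tag{7}$$

Deleting $R_{NB}$ changes $\mathcal G$ by $O(\mu)$, and the resulting operator preserves both $\mathcal J_1$ and $\mathcal J_2$. Thus $E\in\mathcal J_1+O(\mu^2)$. Since $\mathcal G$ annihilates $R$ and $I$, (6) also gives $E-\mathcal GE=-\mathcal G(\Delta XS)$. Thus $E\in\mathcal J_2+O(\mu^2)$, which proves (b).

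By (7), every direction of size $O(\mu)$ satisfies

$$\Delta XS+X\Delta S\in\mathcal C+O(\mu^2)\ \Longrightarrow\ X\Delta S\in\mathcal C+O(\mu^2). \tag{8}$$

In case (c), it follows that $[R,X\Delta S]=O(\mu^3)$, so $E=O(\mu^2)$.

Finally, consider a mixture $(\Delta X',\Delta S'')$ of two directions with residuals $E',E''$. Its residual is $E'+X(\Delta S''-\Delta S')$. The left side of (6) maps $\Delta''-\Delta'$ to $E''-E'$. Hence $E=O(\|E'\|+\|E''\|)$ by (5), and (b) follows from (8). □

THEOREM 3.3. *The GN direction attains order $2^K$ in $K$ steps. Every admissible direction attains order $\frac83\,2^j$ in $3j$ steps, for $j\ge1$.*

*Proof.* All steps have $\alpha=1$, and $\Lambda$ denotes a large constant. A step from a centered iterate ends at a centered iterate if

$$\|E\|+\|\Delta X\Delta S\|\le\delta\nu,\qquad\nu>0. \tag{9}$$

Indeed, (2) then shows that $XS$ stays nonsingular along the whole step.

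*The GN direction.* Take $\nu=\Lambda\mu^2$. The displacement to the $\nu$-center is $O(\mu)$ and has residual $O(\mu^2)$. So the GN direction has $E=O(\mu^2)$, and $\Delta=O(\mu)$ by (5). Thus (9) holds, and the step can be repeated.

For an admissible direction we use two opening steps, then $j-1$ cycles of three steps, and one closing step.

*Opening.* Take $\nu_0=\mu_0^{4/3}$. Since $R_0=0$, we have $E_0=0$ and $R_1=\Delta X_0\Delta S_0=O(\mu_0^2)$, so (9) holds. Moreover, $R_1=\mu_0^{-1}(\Delta X_0S_0)(X_0\Delta S_0)$, and the two factors sum to a scalar matrix. Hence $R_1$ commutes with $X_0\Delta S_0$.

Next take $\nu_1=\Lambda\mu_1^2$, and put $t=(\mu_1-\nu_1)/(\mu_0-\mu_1)$. At $(X_1,S_1)$, the left side of (6) maps both $t\Delta_0$ and $\Delta_1$ to $(\nu_1-\mu_1)I+O(\mu_0^2)$. By (5),

$$X_1\Delta S_1=tX_0\Delta S_0+O(\mu_0^2).$$

Thus (4) gives $E_1=O(\mu_0^4/\mu_1)=O(\mu_1^2)$ for each mean, and hence for mixtures. We reach a centered iterate with $\mu_2=\Lambda\mu_0^{8/3}$.

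*Cycle.* Use the targets $\mu,\mu,\Lambda\mu^2$. In the first step $E=O(\delta^2\mu)$, so (9) holds, and $R^+\in\mathcal C+O(\mu^2)$ by Lemma 3.2(b). After the second step, $R=O(\mu^2)$ by part (c). In the third step, $E=O(\mu^2)$ by part (a). These constants do not depend on $\Lambda$, so the cycle ends at a centered iterate with parameter $\Lambda\mu^2$.

*Closing.* Take $\nu=\Lambda\mu^2$ at a centered iterate. Let $(\bar X,\bar S)$ be any point of the step, with parameter $\bar\mu\ge\nu$, and put $T=\bar X\bar S$. By (2) and Lemma 3.2(b), $T_{BB}$ and $T_{NN}$ are within $\bar\mu/2$ of $\bar\mu I$. It follows that $\bar S_{BB}$ and $\bar X_{NN}$ are $O(\bar\mu)$, and hence $T_{NB}=O(\mu\bar\mu)$. Since $T_{BN}=O(\mu)$, the Schur complement of $T_{BB}$ is $T_{NN}+O(\mu^2)$, which is nonsingular for large $\Lambda$. The step is therefore strictly feasible and ends with gap $O(\nu)$.

The total order is $\frac83\cdot2^{j-1}\cdot2$. □

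## 4. A family of test problems

The difficulty in bounding the order is that parameters can be tuned so that errors from different steps cancel. We therefore make one parameter sequence serve many problems at once. This bounds the Taylor coefficients of the iterates with respect to the data. From these coefficients we build a recursion whose dominant terms have the same sign.

**The problems.** Consider matrices of order $4\ell$ with $2\ell$ diagonal blocks of order two. Half of the blocks are called *$X$-blocks* and the others *$S$-blocks*. Let $B$ contain the first index of each block and $N$ the second. Let $X^*$ be the coordinate projector onto $B$, and let $S^*=I-X^*$.

Let $\mathcal P$ be the space of symmetric matrices supported on $B\times B$ and on the off-diagonal positions of the $X$-blocks. Let $\mathcal Q$ be its orthogonal complement. For a linear map $\zeta:\mathcal Q\to\mathcal P$ that involves only positions inside the blocks, define $P_\ell(\zeta)$ by $C=S^*$ and the feasibility equations

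$$X_{\mathcal P}=X^*+\zeta X_{\mathcal Q},\qquad S_{\mathcal Q}=S^*-\zeta^TS_{\mathcal P}. \tag{10}$$

We call the entries of $X_{\mathcal Q}$ and $S_{\mathcal P}$ *free*, and the others *prescribed*.

The pair $(X^*,S^*)$ is optimal, and the gap of a feasible pair is $\operatorname{Tr}X_{NN}+\operatorname{Tr}S_{BB}$. The problem $P_\ell(0)$ is regular, because the equations $\Delta S_{BB}=0$, $\Delta X_{NN}=0$, and $\Delta X_{BN}+\Delta S_{BN}=0$ force $\Delta=0$. By uniqueness, centers and iterates are block diagonal. If $\zeta$ is a direct sum, a run splits into runs on the summands with the same parameters.

Let $D_k$ be diagonal, with entries $1$ on $B$ and $\sqrt{\mu_k}$ on $N$, and put

$$\hat X_k=D_k^{-1}X_kD_k^{-1},\qquad \hat S_k=\mu_k^{-1}D_kS_kD_k.$$

This scaling turns (10) into a system of the same form, in which each entry of $\zeta$ is multiplied by $1$, $\sqrt{\mu_k}$, or $\mu_k$. At $\zeta=0$ we have $\hat X_k=\hat S_k=I$.

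Along a sequence $\mu_0\to0$, we write $x\lesssim y$ if $|x|\le\mu_0^{-o(1)}y$, and $x\approx y$ if $x\lesssim y\lesssim x$. We write $x\ll y$ if $|x|\le\mu_0^cy$ for some fixed $c>0$.

LEMMA 4.1. *Let $p>1$, and suppose that an order larger than $p$ is attainable in $K$ steps with admissible directions. Then there are $K'\le K$, a sequence $\mu_0\to0$, and for each $\mu_0$ a choice of rules and parameters with $\mu_{K'}=\mu_0^p$, having the following property. If these choices are applied to $P_\ell(\zeta)$, for any $\ell$, then every Taylor coefficient of $(\hat X_k,\hat S_k)$ at $\zeta=0$ is $\lesssim1$, for all $k\le K'$.*

*Proof.* Fix $\ell$, $\eta>0$, and an integer $D\ge p/\eta$. Cauchy's estimates and the Schwarz lemma give the following fact.

> (T) Let $F$ be holomorphic and $O(\mu_0^{-p})$ on a polydisc of radius $r$. On radius $\mu_0^\eta r$, it differs by $O(1)$ from its Taylor polynomial of degree $D$. If that polynomial is $O(1)$ there, then $F=F(0)+O(\mu_0^\eta)$ on radius $\mu_0^{2\eta}r$.

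Choose a finite real set $\Gamma$ in the unit polydisc on which no nonzero polynomial of degree at most $D$ vanishes identically. Put $r_k=\mu_0^{(2k+1)\eta}$. Form the direct sum of the problems $P_\ell(\zeta)$ with $\zeta\in\mu_0^\eta r_k\Gamma$ and $0\le k<K$.

This sum has fixed size and tends to a regular problem as $\mu_0\to0$. By assumption it has a run, satisfying the gap condition, that reaches $\mu\le\mu_0^p$. Stop the run at $\mu=\mu_0^p$ by shortening a step. This preserves the gap condition.

On every summand, $X_{NN}$ and $S_{BB}$ are $O(\mu_k)$. Positive definiteness and (10) then show that $X$ and $S$ are bounded and that their $BN$ entries are $O(\sqrt{\mu_k})$. Thus $(\hat X_k,\hat S_k)=O(1)$ on every summand.

We claim that $(\hat X_k,\hat S_k)$ is holomorphic and equals $(I,I)+o(1)$ on radius $r_k$. For $k=0$, this is the implicit function theorem applied to $\hat X\hat S=I$.

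Suppose that the claim holds for $k$. By scale invariance and (4), the scaled system (3) is a small holomorphic perturbation of

$$\Delta\hat X+\Delta\hat S=(\sigma-1)I,\qquad \Delta\hat X\in\mathcal Q,\quad\Delta\hat S\in\mathcal P.$$

Its solution is therefore holomorphic and bounded. Hence $(\hat X_{k+1},\hat S_{k+1})=O(\mu_k/\mu_{k+1})=O(\mu_0^{-p})$ on radius $r_k$. Its Taylor polynomial is $O(1)$ on $\mu_0^\eta r_k\Gamma$, and so on the polydisc of that radius by equivalence of norms. Now (T) proves the claim for $k+1$.

For small $\mu_0$, the coefficients of degree $j$ are thus at most $2\mu_0^{-(2K+1)\eta j}$. Let $\ell\to\infty$ with $\eta=1/\ell$, choosing $\mu_0$ sufficiently small each time. Smaller families embed in larger ones. Passing to a subsequence with a fixed number of steps completes the proof. □

We keep these parameters for the rest of the argument.

**The response of one block.** The next calculation is formal. The $\xi_k$ are power series without constant term, and $\tau$ is a variable with $\tau^2=0$.

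LEMMA 4.2. *Let an $S$-block start with $XS=\mu_0I$ and have the prescribed entries*

$$X_{11}=1+\tau\mu_k,\qquad S_{12}=-\xi_k,\qquad S_{22}=1.$$

*Suppose that the prescribed entries of the directions are the corresponding increments divided by $\alpha_k$. Then all means give the same direction. Moreover, $S_{11}\equiv s+\xi^2\pmod\tau$ and $X_{12}=\xi+\tau g$, where $g=h+\mu\xi$, $s_0=\mu_0$, $h_0=\omega_0=0$, and*

$$\begin{aligned}
s^+&=s-v-e^2,\\
h^+&=\lambda h-e\Big(\frac{\omega}{2s}-u\mu\Big),\\
\omega^+&=(1-\alpha)\omega+u\mu v+2eh^+.
\end{aligned} \tag{11}$$

*Here $e=\xi^+-\xi$, $v=\alpha(s-\nu)$, and $\lambda=1-\alpha+v/(2s)$.*

*Proof.* Put $L_\xi=\begin{pmatrix}1&0\\ \xi&1\end{pmatrix}$, $\tilde X=L_\xi^{-1}XL_\xi^{-T}$, and $\tilde S=L_\xi^TSL_\xi$. Then $\tilde S=\operatorname{diag}(S_{11}-\xi^2,1)$.

We first show that $\tilde X\equiv\operatorname{diag}(1,s)$ and $\tilde S\equiv\operatorname{diag}(s,1)$ modulo $\tau$. This holds initially. If it holds at the current step, then $E\equiv0$ by (4), and (1) gives

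$$\alpha\Delta\tilde X\equiv\begin{pmatrix}0&e\\ e&-v\end{pmatrix},\qquad \alpha\Delta\tilde S\equiv\begin{pmatrix}-v&-e\\ -e&0\end{pmatrix}.$$

The further change of frame by $L_e$ restores the diagonal form, with $s^+=s-v-e^2$.

We may therefore define $h$ and $\omega$ by

$$\tilde X\tilde S=cI+\tau\begin{pmatrix}\omega&h\\ sh&0\end{pmatrix},\qquad c\equiv s. \tag{12}$$

Since $\tilde X_{12}=X_{12}-\xi X_{11}$, we get $g=h+\mu\xi$. As $\varphi(s,s)=1/(2s)$, formula (4) yields, for every mean,

$$\alpha\tilde E=\frac\tau2\begin{pmatrix}0&(vh-\omega e)/s\\ \omega e-vh&0\end{pmatrix}.$$

By (1), the direction is independent of the mean.

We have $\alpha\Delta\tilde X_{11}=-\tau u\mu$. So the $(1,2)$ entry of $\alpha^2\Delta\tilde X\Delta\tilde S$ is $\tau u\mu e$, and its first diagonal entry exceeds the second by $\tau u\mu v$. Insert these expressions in (2). The final similarity by $L_e$ leaves the $(1,2)$ entry unchanged and adds $2\tau eh^+$ to the diagonal difference. This gives (11). □

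**Signals.** Consider a Taylor coefficient $(x_k)_{k\le K'}$ of a free entry of $X_k$ in some $P_\ell(\zeta)$. Call it an *elementary $X$-signal* if, for every mean, the same coefficient of the direction at step $k$ equals $(x_{k+1}-x_k)/\alpha_k$. An *$X$-signal* is a finite linear combination of elementary ones, with complex coefficients independent of $\mu_0$. Define *$S$-signals* in the same way. An uncoupled block shows that $(\mu_k)$ is a signal of both kinds.

LEMMA 4.3. *The two kinds of signals coincide. Let $\xi=\sum_{j\ge1}z^j\xi^{(j)}$ have signals as coefficients, and define $s,h,\omega,g$ as in Lemma 4.2. Then the coefficients of $g$ and $s+\xi^2$ are signals. The coefficients of $s_k,\omega_k$ are $\lesssim\mu_k$, and those of $\xi_k,h_k$ are $\lesssim\sqrt{\mu_k}$.*

*Proof.* Take elementary $S$-signals $x^1,\dots,x^r$. For each, use a separate copy of the problem that produces it, with its own variables. Add one $S$-block and one auxiliary block. Choose the couplings in (10) so that, in the new $S$-block,

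- $-S_{12}$ is the sum of $\tau_i$ times the relevant free entry of copy $i$;
- $X_{11}-1$ is $\tau$ times the entry $X_{22}$ of the auxiliary block.

Work modulo $\tau^2,\tau_1^2,\dots,\tau_r^2$. When $\tau_i=0$, copy $i$ is a direct summand. So the effect of the new block on that copy is a multiple of $\tau_i$, and it disappears when multiplied by $\tau_i$ again. The same holds for $\tau$ and the auxiliary block.

Consequently, the coefficient of $\tau_1\cdots\tau_r$ in the new block is multilinear in the iterates and directions of the uncoupled copies. Taking the selected Taylor coefficient in each copy gives the coefficient of $\tau_1\cdots\tau_r$ in Lemma 4.2 for the input $\xi=\sum_i\tau_ix^i$.

The coefficients of $X_{12}$ obtained in this way are thus $X$-signals, and those of $S_{11}$ are $S$-signals. Since $X_{12}\equiv\xi$, every $S$-signal is an $X$-signal. The converse follows by exchanging $X$ with $S$ and $B$ with $N$, which replaces the mean $f(a,b)$ by the mean $ab/f(a,b)$.

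By polarization, each coefficient in $z$ is a finite linear combination of these multilinear coefficients. The bounds follow from Lemma 4.1 and the identity

$$\tau\omega=X_{11}(S_{11}-\xi^2)-(X_{22}-2\xi X_{12}+\xi^2X_{11}),$$

which comes from (12). □

**Feedback.** We now feed the output $g$ back into the input, with an imaginary forcing term. This reverses the sign of $e^2$ in (11).

LEMMA 4.4. *There are real sequences $q,\beta,a,\omega$, all zero at $k=0$, and real sequences $d,\theta,\kappa$, such that, with $s=\mu+\beta$ and $\lambda=1-\alpha+(u\mu+\alpha\beta)/(2s)$,*

$$\begin{aligned}
q^+&=(1-\alpha)q+u^2\mu^2,\\
\beta^+&=(1-\alpha)\beta+d^2,\\
a^+&=\lambda a+d\Big(\frac\omega{2s}-u\mu\Big),\\
\omega^+&=(1-\alpha)\omega+u^2\mu^2+u\mu\alpha\beta+2da^+,\\
d&=\kappa\big[(1-\lambda)a+\alpha q+u\mu(\theta-2\mu)\big].
\end{aligned} \tag{13}$$

*They satisfy $\kappa>0$, $\kappa\approx1$, and*

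$$q\lesssim\mu,\qquad 0\le\beta=o(\mu),\qquad a=o(\sqrt\mu),\qquad \theta\lesssim|a|+q+\mu^2. \tag{14}$$

*Proof.* Define $q$ by the first equation. The input $\xi=z\mu$ gives $s=\mu-z^2q$. By Lemma 4.3, $q\lesssim\mu$ and $q-\mu^2$ is a signal.

Now determine $\xi$ from the formal equation

$$\xi=z\big(g+i(q-\mu^2)\big). \tag{15}$$

Its first coefficient is $i(q-\mu^2)$, and its coefficient of degree $j+1$ is that of degree $j$ in $g$. By induction, Lemma 4.3 applies to all coefficients. Subtracting (15) at consecutive steps and using (11), we obtain

$$\Big(1+z\Big(\frac\omega{2s}-\mu\Big)\Big)e=-z\big[(1-\lambda)h+u\mu\xi+i(\alpha q-2u\mu^2)\big]. \tag{16}$$

Thus all these series are rational functions of $z$.

The four functions $s/\mu$, $z\omega/\mu$, $h/\sqrt\mu$, and $\xi/\sqrt\mu$ have the values $1,0,0,0$ at $z=0$, and their other coefficients are $\lesssim1$. Fix $\eta>0$. We claim that at step $k$ they are within $o(1)$ of these values on $|z|\le\mu_0^{(2k+1)\eta}$.

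For $k=0$ this follows from (15). If it holds at step $k$, then (11) and (16) show that the next four functions are holomorphic and $O(\mu_0^{-p})$ on the same disc. Their Taylor polynomials of any fixed degree are bounded there, so (T) proves the claim.

Let $\eta\to0$ sufficiently slowly, and evaluate at $z=\mu_0^{(2K+1)\eta}$. Then $s$ and $\omega$ are real, while $h=ia$, $\xi=i\theta$, and $e=-id$ are imaginary. Equations (11), (15), and (16) give (13) and (14), with $\kappa=z(1+o(1))$. □

## 5. The upper bound on the order

Write $[a]_+$ and $[a]_-$ for the positive and negative parts of $a$. After passing to a subsequence, we may assume that each step always has $\alpha<1/2$ or always has $\alpha\ge1/2$. We may also assume that the limits $\operatorname{ord}x:=\lim\log x/\log\mu_0$ below exist, with $\operatorname{ord}0=\infty$:

$$M=\operatorname{ord}\mu,\qquad Q=\operatorname{ord}q,\qquad W=\operatorname{ord}(\beta+q),\qquad U=\operatorname{ord}[a]_+.$$

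By (14), $M\le W\le Q$. Put $Z=\min(U,2Q-M)$. Call a step *long* if $M^+>M$. For a long step, both $u$ and $\alpha$ tend to 1.

LEMMA 5.1. *The exponents obey the following rules.*

(a) *If $\alpha<1/2$, then $M^+=M$, $Q^+\le Q$, and $W^+\le W$. If also $U<3M$, then $U^+\le U$.*

(b) *If $\alpha\ge1/2$ and $\min(U,Q)<2M$, then $W^+\le2\min(U,Q)$.*

(c) *If $\alpha\ge1/2$, then $U^+\le\min(U+W-M,\,2Q-M)$, provided that this minimum is below $3M$.*

(d) *For a long step, $Q^+\le2M$. If also $Z<3M$, then $U^+\le Z$.*

*Proof.* Put $\bar q=q+\mu^2$, and let $O^*(x)$ denote a term that is $\lesssim x$. Note that $\bar q^+\ge(1-\alpha)q+\mu^2/2$ and

$$\tfrac13\big(1-\alpha+u+\alpha\beta/\mu\big)\le\lambda,\qquad \alpha/2\le1-\lambda\le\alpha.$$

We prove by induction that

$$[a]_-\lesssim\bar q^{3/2},\qquad \omega\ge(1-o(1))q-O^*(\mu^{7/2}),\qquad \omega\lesssim\bar q+|a|. \tag{17}$$

These relations hold at $k=0$. Assume them at the current step. We first show that

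$$a^+\ge F-[a]_--O^*(\mu^3),\qquad F\approx\Big(1-\alpha+u+\alpha\frac{\beta+q}\mu\Big)[a]_++\frac{\alpha q^2}\mu, \tag{18}$$

for some $F\ge0$.

*Case 1: $\mu^2\ll[a]_++q$.* Since $u\le\alpha$ and $[a]_-\ll\bar q$, equations (13) and (14) give

$$0<d\approx\alpha([a]_++q)\lesssim\sqrt\mu. \tag{19}$$

By (17), $d\omega/(2s)\ge dq/(3\mu)-O^*(\mu^3)$. The remaining term satisfies $u\mu d\lesssim u\mu[a]_++\alpha\mu q$. Its first part is $\ll\lambda[a]_+$. Its second part is $\lesssim\mu^3$ if $q\lesssim\mu^2$, and is $\ll\alpha q^2/\mu$ otherwise. This proves (18).

*Case 2: $[a]_++q\lesssim\mu^2$.* Now $a,\omega,d\lesssim\mu^2$, so $a^+=\lambda a+O^*(\mu^3)$. The terms of $F$ that contain $q$ are $\lesssim\mu^3$, and (18) follows again.

If $q\lesssim\mu^2$, then $[a]_-\lesssim\mu^3$. If $\mu^2\ll q$ and $\alpha\ge1/2$, then $[a]_-\ll\alpha q^2/\mu$. Hence

$$a^+\ge F/2-O^*(\mu^3), \tag{20}$$

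except possibly when $\alpha<1/2$, $\mu^2\ll q$, and $a<0$. In that exceptional case, $[a^+]_-\lesssim q^{3/2}$ and $q^+\ge q/2$. The first relation in (17) therefore persists.

For the second relation, (13) gives

$$\omega^+-q^+\ge(1-\alpha)(\omega-q)+2da^+.$$

The negative part of $da^+$ is $\lesssim\mu^4$ in Case 2. In Case 1 it is $\lesssim\mu^{7/2}$ by (19) and (20), or $o(q^+)$ in the exceptional case. A term $O^*(\mu^{7/2})$ is $O^*((\mu^+)^{7/2})$ when $u\le1/2$, and is $o(q^+)$ otherwise. So the second relation persists.

Finally, (13) and (17) give $\omega^+\lesssim\bar q^++(1-\alpha)[a]_++|a^+|$. By (18), $(1-\alpha)[a]_+\lesssim|a^+|+\mu^3$. This completes the induction.

The assertions about $U^+$ follow from (20). Rule (b) follows from (19) and $\beta^+\ge d^2$. The other assertions are immediate from (2) and (13). □

**A potential function.** Let $\rho=2^{1/3}$. Define $V(M,Z)=M\,V(1,Z/M)$, where $V(1,\cdot)$ interpolates the values

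$$V(1,0)=0,\qquad V(1,1)=\frac\rho2,\qquad V(1,2)=1,\qquad V\big(1,\tfrac83\big)=\frac4{3\rho}$$

linearly and is constant on $[\frac83,\infty]$. This function is concave and nondecreasing. At $Z=2$, its left slope exceeds $1/3$ and its right slope is below $1/11$. Consequently,

$$V(M,Z)\le\frac{tM+Z}{t+2}\qquad(1\le t\le9). \tag{21}$$

LEMMA 5.2. *Let $V$ and $V'$ be the potentials just before two consecutive long steps. If $c$ of the intervening steps have $\alpha\ge1/2$, then $V'\le\rho^{c+1}V$.*

*Proof.* Let $(M,Z)$ and $(M',Z')$ be the exponents at these two times. All rules are homogeneous, so we may normalize $\min(M,Z)=1$. This minimum also equals $\min(M,U)$, and $V=V(1,Z)$.

After the first long step, Lemma 5.1(b) or (d) gives $M'\le W^+\le2$. Put $N=\min(Z,2)$. If $Z\le2$, then $U^+\le N$. If $Z>2$, then $M=1$ and $Q^+\le2=N$. By rule (a), steps with $\alpha<1/2$ preserve all bounds used below.

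Suppose first that $c=0$. If $Z\le2$, then $Z'\le Z$. Concavity gives $V\ge Z/2$, so $V'\le\rho Z/2\le\rho V$.

If $Z>2$, then $M'+Z'\le4$. For $Z\ge8/3$, (21) gives $V'\le4/3=\rho V$. For $2<Z<8/3$ we also have $Z'\le Z$, and the linear piece of $V$ on $[1,2]$ gives

$$V'\le(\rho-1)M'+\Big(1-\frac\rho2\Big)Z'\le4(\rho-1)+\Big(2-\frac{3\rho}2\Big)Z=\rho V.$$

Now let $c\ge1$. Define

$$N_{-1}=1,\qquad N_0=N,\qquad N_{j+1}=N_j+2N_{j-1}-M'.$$

This sequence is nondecreasing, because $M'\le2$. Suppose that $N_c<3M'$. Then $N_{j-1}<2M'$ for $j<c$. Rules (b) and (c) show inductively that, after the $j$th step with $\alpha\ge1/2$, we have $U\le N_j$, and also $W\le2N_{j-1}$ if $j<c$. Thus, in all cases,

$$\min(Z',3M')\le N_c.$$

Replacing $Z'$ by this minimum does not change $V'$. Applying (21) with $t=1,2,5,9$ gives the following bounds.

| $c$ | $N_c$ | Bound on $V'$ | At $N=1$ | At $N=2$ |
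|---|---|---|---|---|
| 1 | $N+2-M'$ | $(N+2)/3$ | $1\le1$ | $4/3\le\rho^2$ |
| 2 | $3N+2-2M'$ | $(3N+2)/4$ | $5/4\le\rho$ | $2\le\rho^3$ |
| 3 | $5N+6-5M'$ | $(5N+6)/7$ | $11/7\le\rho^2$ | $16/7\le\rho^4$ |
| 4 | $11N+10-10M'$ | $(11N+10)/11$ | $21/11\le2$ | $32/11\le\rho^5$ |

The last two columns compare the bound with $\rho^{c+1}V(1,N)$. Both sides are linear for $1\le N\le2$, and $V(1,N)\le V$. This proves the claim for $c\le4$. For $c\ge5$,

$$V'\le\frac{4M'}{3\rho}\le\frac8{3\rho}<2\rho\le\rho^{c+1}V.\qquad\square$$

*Proof of Theorem 2.2.* Suppose that an order larger than $p>1$ is attainable. The construction above gives exponents that start with $M=1$ and end with $M=p$ after at most $K$ steps.

Before the first long step, $V\le4/(3\rho)$. By Lemma 5.2, $V\le\frac43\rho^{K-2}$ before the last one. At that step,

$$p=M^+\le2\min(M,Z)\le\frac4\rho V\le\frac{16}3\rho^{K-3}=\frac83\,2^{K/3}.$$

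This proves the upper bound. The remaining assertions follow from Theorem 3.3 and the monotonicity of $p_K$ in $K$. □

## 6. Conclusions

For the scheme of section 1, and in the locally uniform sense of Definition 1.1, all admissible directions have the same optimal order, $2^{1/3}$ per iteration. Two full centering steps followed by one reduction step attain it. Within this scheme, no choice of means or parameters gives the SGN direction the quadratic convergence of the unscaled GN direction.

The upper bound uses the signs of $1-\alpha$ and $1-\sigma$. It does not cover step lengths or centering parameters above one, separate primal and dual step lengths, or second-order correctors of Mehrotra type. We have also not determined the optimal order for strictly complementary problems that are degenerate.
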